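# The Critical Redundancy for the RIP Condition $\delta_k+\theta_{k,k}<1$ with Equal-Norm Tight Frames

Claude

*Autonomous unpublished manuscript*

The condition $\delta_k+\theta_{k,k}<1$ guarantees $l_1$-analysis recovery for every tight frame. We ask how redundant an equal-norm tight frame can be while the bound 1 remains sharp for it, and we show that the answer tends to $\sqrt3$ as $k\to\infty$. For a rational redundancy $r\ge1$, the bound is sharp for some such frame if $1/r\ge 1/\sqrt3+1/k$, and for none if $1/r\le 1/\sqrt3-1/k$. For each $r>\sqrt3$ and all sufficiently large $k$, we prove stable recovery under an explicit larger bound. In the limit of large $k$, the best bound exceeds 1 by an amount of order $(r-\sqrt3)^2$ just above the critical redundancy, and it is $3/2-4/r+O(r^{-2})$ for large $r$.

## 1. Introduction

In compressed sensing [1, 2], a signal $f\in\mathbb R^n$ is to be estimated from
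$$y=\Phi f+z, \tag{1}$$
where $\Phi\in\mathbb R^{m\times n}$ is known and the noise $z$ lies in a known set $B$. Many signals become sparse only after they are analyzed in a redundant system. Let $D\in\mathbb R^{n\times d}$ be a tight frame with columns $d_i$, normalized by $DD^*=I$. Its *redundancy* is $r=d/n$. It is *equal-norm* if all columns have the same length, in which case $\|d_i\|_2^2=1/r$. Unions of orthonormal bases and harmonic frames are of this kind. The $l_1$-analysis estimator is
$$\hat f\in\arg\min\{\|D^*g\|_1:\ y-\Phi g\in B\}. \tag{2}$$

Two constants are commonly used to study (2). The $D$-RIP constant $\delta_k$ of Candès et al. [3] and the $D$-restricted orthogonality constant $\theta_{k,k}$ of Lin et al. [4] are the least numbers such that
$$\big|\|\Phi Dx\|_2^2-\|Dx\|_2^2\big|\le\delta_k\|Dx\|_2^2, \tag{3}$$
$$|\langle\Phi Dx,\Phi Dx'\rangle-\langle Dx,Dx'\rangle|\le\theta_{k,k}\|x\|_2\|x'\|_2 \tag{4}$$
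for all $k$-sparse $x,x'\in\mathbb R^d$. The supports in (4) may overlap.

The first sufficient condition for stable recovery was $\delta_{2k}<0.08$ [3]. It was followed by $\delta_k+1.25\theta_{k,k}<1$ [4], by $\delta_k<1/3$ [5], and by $\delta_{tk}<t/(4-t)$ for $t<4/3$ [6]. For ordinary sparsity, Cai and Zhang [7] proved that $\delta_k+\theta_{k,k}<1$ is sufficient and sharp. Wang and Wang [8] extended the sufficiency to all tight frames. In their Remark 7 they left open the sharpness for frames other than the identity. None of the bounds in these conditions depends on $D$, although the Gram matrix of $D$ is known to affect recovery from Gaussian measurements [9].

Say that $\Phi$ *fails* if some $f$ with $k$-sparse $D^*f$ is not the unique solution of (2) for $y=\Phi f$ and $B=\{0\}$. The best bound for the frame $D$ is
$$c_k(D)=\inf\{\delta_k+\theta_{k,k}:\ \Phi\text{ fails}\}. \tag{5}$$
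By [8], $c_k(D)\ge1$, and the bound 1 is *sharp for $D$* if equality holds. One can obtain sharpness for a redundant frame by giving it an orthonormal basis as a direct summand. Equal norms exclude this and lead to our question: *how redundant can an equal-norm tight frame be if the bound 1 is sharp for it?*

We show that the critical value of $1/r$ lies within $1/k$ of $1/\sqrt3$. In particular, the question in [8] has both answers. The bound is sharp for certain equal-norm frames of redundancy $3/2$ when $k\ge12$, and it is not sharp for any union of two orthonormal bases when $k\ge13$. For $r>\sqrt3$ and sufficiently large $k$, we also show that 1 may be replaced by any constant below
$$\Gamma(r)=\max\Big\{1+\frac1{25}\Big(1-\frac{\sqrt3}{r}\Big)^2,\ \frac32-\frac4r\Big\}. \tag{6}$$

Section 2 constructs the extremal frames and estimates their orthogonality constants. Section 3 proves the main results and shows that (6) has the correct order near $\sqrt3$ and the correct first two terms at infinity.

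## 2. Preliminaries

We write $x_{[k]}$ for the vector that keeps only $k$ entries of $x$ of largest modulus. For a matrix $A$, let $\|A\|_{j,k}$ be the largest spectral norm of a $j\times k$ submatrix. Put
$$P=D^*D,\qquad M=D^*(\Phi^*\Phi-I)D.$$
Then $P$ is an orthogonal projection, $\theta_{k,k}=\|M\|_{k,k}$, and (3) says that $\delta_kP\pm M$ are nonnegative on $k$-sparse vectors. In particular, $|M_{ii}|\le\delta_k\|d_i\|_2^2$.

We begin with the polytope lemma of Cai and Zhang [10] and an elementary inequality.

**Lemma 1.** *If $j$ is a positive integer, $\|w\|_\infty\le\eta$, and $\|w\|_1\le j\eta$, then $w$ is a convex combination of $j$-sparse vectors that are supported in $\operatorname{supp}w$ and have entries of modulus at most $\eta$.*

**Lemma 2.** *Let $p,q>0$, $p+q=1$, $\theta>0$, and $|\beta|\le\theta$. If*
$$G=\begin{pmatrix}-b\sqrt p&-\beta\sqrt q\\ \gamma\sqrt q&0\end{pmatrix}$$
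*has norm at most $\theta$, then $\gamma^2pq\le\theta^2-b^2p-\beta^2q$.*

*Proof.* We have $0\le\det(\theta^2I-G^*G)=\theta^4-\theta^2(b^2p+\beta^2q+\gamma^2q)+\gamma^2\beta^2q^2$. Bound the last term by $\gamma^2\theta^2q^2$ and divide by $\theta^2$. $\square$

We next describe a model matrix. Its two-level vector $v$ is borrowed from the examples in [10]. Let $2\le k\le K$, and split the coordinates of $\mathbb R^{k+K}$ into sets $T$ and $U$ of sizes $k$ and $K$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each set. For $0<\delta\le1$ and $\rho_0>0$, define
$$\alpha=\frac kK,\qquad \beta=\frac{(1+\delta)\alpha}{1+\alpha},\qquad v=1_T+\alpha1_U,$$
$$H=\delta\Pi-(1+\delta)\frac{vv^*}{\|v\|_2^2},\qquad M_0=H+\delta\rho_0(I-\Pi). \tag{7}$$
For a vector $x$, let $X_1$ and $X_2$ be the sums of its entries over $T$ and $U$, divided by $\sqrt k$. With the same notation for $y$,
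$$\begin{aligned}x^*\Pi y&=X_1Y_1+\alpha X_2Y_2,\\ x^*Hy&=(\beta-1)X_1Y_1-\beta(X_1Y_2+X_2Y_1)+(\beta-\alpha)X_2Y_2.\end{aligned}\tag{8}$$

The following lemma realizes this model in an equal-norm frame, by a dilation in the manner of Naimark.

**Lemma 3.** *Let $r\ge1$ be rational and $\rho_0<(k/r-1)/(k-1)$. Put $Z=\beta-(1-\delta)\alpha+2\delta\rho_0(1-\alpha)$, and suppose that*
$$\delta+\beta\ge1,\qquad Z\ge0,\qquad \beta\le2\delta\rho_0+\sqrt{(\delta+\beta-1)Z}. \tag{9}$$
*Then, for every $\eta>0$, there are an equal-norm tight frame of redundancy $r$ and a failing matrix $\Phi$ with*
$$\delta_k\le\delta,\qquad \theta_{k,k}\le\max\{\|M_0\|_{k,k},\ \|M_0\|_{k-1,k}+\eta,\ \delta\rho_0+\eta\}. \tag{10}$$

*Proof.* The numbers $\rho_1=(k/r-1)/(k-1)$ and $\rho_2=(K/r-1)/(K-1)$ are rational and satisfy $\rho_0<\rho_1\le\rho_2\le1$. Decrease $\eta$ so that $(1+\rho_0/\rho_j)(\rho_j-\eta)\ge2\rho_0$ for $j=1,2$.

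We first find projections $R_j$ with constant diagonal $\rho_j$ and off-diagonal entries of modulus at most $\eta/k$. The $2L\times2L$ matrices
$$\Big(\frac1L\cos\frac{\pi(2l-1)(i-i')}{2L}\Big)_{i,i'},\qquad 1\le l\le L,$$
are mutually orthogonal projections with sum $I$. Choose $L$ so that both $\rho_jL$ are integers, and let $R_j$ be the sum of a uniformly random set of $\rho_jL$ of them. Hoeffding's inequality for sampling without replacement [11] shows that a given off-diagonal entry exceeds $\eta/k$ in modulus with probability at most $2\exp(-L\eta^2/(2k^2))$. A union bound gives the required $R_j$ when $L$ is large.

Let $Q_1$ and $Q_2$ project onto the vectors with sum zero supported on $T$ and $U$, respectively. On $\mathbb R^{k+K}\otimes\mathbb R^{2L}$, set
$$P=\Pi\otimes I+\sum_{j=1}^2Q_j\otimes R_j,\qquad M=H\otimes e_1e_1^*+\sum_{j=1}^2\frac{\delta\rho_0}{\rho_j}Q_j\otimes R_j.$$
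The projection $P$ has constant diagonal $1/r$. Hence $P=D^*D$ for an equal-norm tight frame $D$ of redundancy $r$. Also, $PMP=M$ and $-P\preceq M\preceq\delta P$. We may therefore choose $\Phi$ with $\Phi^*\Phi=I+DMD^*$, and then $M=D^*(\Phi^*\Phi-I)D$.

The signals $f=D(1_T\otimes e_1)$ and $g=-D(\alpha1_U\otimes e_1)$ have analysis coefficients $1_T\otimes e_1$ and $-\alpha1_U\otimes e_1$. The first is $k$-sparse, and both have $l_1$ norm $k$. Since $Hv=-v$, we have $\Phi f=\Phi g$. Thus $\Phi$ fails.

To bound $\delta_k$, only the lower inequality remains. Let $\bar x=\sum_l x^l\otimes e_l$ be $k$-sparse, and put $x=x^1$. At most $k$ of the $x^l$ are nonzero, so
$$\bar x^*(Q_j\otimes R_j)\bar x\ge(\rho_j-\eta)\|Q_jx\|_2^2.$$
Using (8) and $\|x\|_2\ge|X_1|+|X_2|$, we obtain
$$\begin{aligned}\bar x^*(\delta P+M)\bar x&\ge x^*(\delta\Pi+H)x+2\delta\rho_0\|(I-\Pi)x\|_2^2\\&\ge(\delta+\beta-1)X_1^2-2(\beta-2\delta\rho_0)|X_1X_2|+ZX_2^2.\end{aligned}$$
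This is nonnegative by (9).

Finally, partition $M$ into blocks according to $l$. The first diagonal block is $M_0$, the other diagonal blocks have norm $\delta\rho_0$, and all remaining entries have modulus at most $\eta/k$. A $k\times k$ submatrix not contained in the first block has fewer than $k$ rows or fewer than $k$ columns in that block. Its norm is therefore at most $\max\{\|M_0\|_{k-1,k},\delta\rho_0\}+\eta$. $\square$

The key estimate controls $M_0$ on all pairs of supports, whatever their overlap.

**Lemma 4.** *Let $\lambda=K/k\in[3/2,9/5]$, $\delta=\lambda/(\lambda+2)$, and $\rho_0=1/\lambda$. Then (9) holds, and $B_0=(\lambda+2)M_0$ satisfies*
$$\begin{aligned}&\|B_0\|_{k-1,k}<\|B_0\|_{k,k}=2&&\text{if }\lambda<\sqrt3,\\&\|B_0\|_{k,k}\le2+(\lambda^2-3)^2&&\text{if }\lambda>\sqrt3.\end{aligned}$$

*Proof.* Here $\beta=2\delta\rho_0=1-\delta$ and $Z=2\beta(1-\alpha)$, which gives (9). Put
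$$a=\frac{\lambda+1}2,\qquad b=\frac{3-\lambda}{2\lambda},\qquad \mu=1-ab.$$
Then $a^2-1=\lambda\mu$, $1-b^2=3\mu/\lambda$, $1/3\le b\le1/2$, and $0<\mu\le8/15$. The entries of $I-B_0$ are $2a/k$ on $T\times T$, $2b/k$ on $U\times U$, and $2/k$ elsewhere.

Fix sets $S,S'$ of size $k$. Let $A$ and $E$ be the corresponding submatrices of $B_0$ and $I$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. Since $B_0$ is a rank-one perturbation of $I+(\lambda-1)\Pi$, we have $\sigma_2\le\lambda$. Since $A-E$ has rank at most two, we have $\sigma_{j+2}\le\sigma_j(E)$. It follows that
$$F:=\Big(\frac43\Big)^{|S\cap S'|}\prod_j\Big(1-\frac{\sigma_j^2}4\Big)=\Big(1-\frac{\sigma_1^2}4\Big)F',\qquad F'\ge1-\frac{\lambda^2}4>\frac16. \tag{11}$$

We now compute $F$. Write
$$|S\cap T|=pk,\quad |S'\cap T|=p'k,\quad |S\cap S'\cap T|=3sk,\quad |S\cap S'\cap U|=3tk,$$
and put $q=1-p$, $q'=1-p'$, $\nu=p+p'$. Define
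$$C_1=\begin{pmatrix}p+s&-2s\\-2s&p'+s\end{pmatrix},\quad C_2=\begin{pmatrix}q+t&-2t\\-2t&q'+t\end{pmatrix},\quad J=\begin{pmatrix}0&1\\1&0\end{pmatrix},$$
and let $B_j=C_jJ$ and $\Delta_j=\det C_j$. We have
$$\begin{pmatrix}I&A/2\\A^*/2&I\end{pmatrix}=\mathcal E-W\begin{pmatrix}aJ&J\\J&bJ\end{pmatrix}W^*,\qquad \mathcal E=\begin{pmatrix}I&E/2\\E^*/2&I\end{pmatrix}.$$
Here the columns of $\sqrt kW$ are the indicators of $S\cap T$, $S'\cap T$, $S\cap U$, and $S'\cap U$ in the disjoint union of $S$ and $S'$. Moreover, $\det\mathcal E=(3/4)^{|S\cap S'|}$ and $W^*\mathcal E^{-1}W=C_1\oplus C_2$. The matrix determinant lemma gives
$$F=\det\begin{pmatrix}I-aB_1&-B_1\\-B_2&I-bB_2\end{pmatrix}=\det(I-aB_1-bB_2-\mu B_2B_1),$$
because the two upper blocks commute. Expanding this $2\times2$ determinant yields
$$\begin{aligned}F={}&1+4as+4bt+16abst-\operatorname{tr}(B_1B_2)-a^2\Delta_1-b^2\Delta_2\\&+4\mu(at\Delta_1+bs\Delta_2)+\mu^2\Delta_1\Delta_2,\end{aligned}$$
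where
$$\operatorname{tr}(B_1B_2)=pq'+p'q+s(2-\nu)+t\nu+10st,$$
$$\Delta_1=pp'+s(\nu-3s)\ge pp',\qquad \Delta_2=qq'+t(2-\nu-3t)\ge qq'.$$
Let $\zeta=1+3s-\nu=|T\setminus(S\cup S')|/k\ge0$. Using $qq'-pp'=1-\nu$, we regroup the terms as
$$F=\lambda\mu(1+s)\zeta+(3-\lambda^2)\Big(s+\frac{\mu qq'}\lambda\Big)+3s^2+tR+4\mu bs\Delta_2+\mu^2\Delta_1\Delta_2, \tag{12}$$
where
$$R=(4b-b^2-1)+(6-12\mu)s+3b^2t+\mu\Big[\frac3\lambda(1-\nu)-4s+2(\lambda+1)\Delta_1\Big].$$

We claim that $R>0$. Since $s\le1/3$, its first two terms sum to at least $2/9-2/15>0$. Since $p,p'\ge3s$, we have $\Delta_1\ge4s(\nu-3s)\ge2s\nu$. The square bracket is therefore at least
$$(3/\lambda-4s)(1-\nu)+2\lambda\Delta_1.$$
This is nonnegative, because $0\le3/\lambda-4s\le2\lambda$ and $\Delta_1\ge pp'\ge\max\{0,\nu-1\}$.

*Case 1 ($\lambda<\sqrt3$).* All terms of (12) are nonnegative, so $\sigma_1\le2$ by (11). Equality forces $s=\zeta=qq'=0$, and hence $\{p,p'\}=\{0,1\}$. In that case every entry of $A$ equals $-2/k$. Its norm is then 2, and deleting a row strictly decreases the norm.

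*Case 2 ($\lambda>\sqrt3$).* Put $\epsilon=\lambda^2-3$. Since $pp'\ge qq'-\zeta$, we have $\Delta_1\Delta_2\ge(qq')^2-\zeta$. Also $\lambda\mu\ge\mu^2$. Hence
$$F\ge3s^2-\epsilon s+(\mu qq')^2-\frac\epsilon\lambda\mu qq'\ge-\frac{\epsilon^2}{12}-\frac{\epsilon^2}{4\lambda^2}\ge-\frac{\epsilon^2}6.$$
By (11), $\sigma_1\le2\sqrt{1+\epsilon^2}\le2+\epsilon^2$. $\square$

## 3. The Critical Redundancy and Improved RIP Conditions

Our main result locates the transition for every order $k$.

**Theorem 5.** *Let $k$ be a positive integer.*

*(i) If $r\ge1$ is rational and $1/r\ge1/\sqrt3+1/k$, then there are an equal-norm tight frame of redundancy $r$ and a failing matrix $\Phi$ with $\delta_k+\theta_{k,k}=1$.*

*(ii) If a tight frame satisfies $\max_i\|d_i\|_2^2\le1/\sqrt3-1/k$, then $c_k(D)>1$. This includes every equal-norm tight frame with $1/r\le1/\sqrt3-1/k$.*

*Remark 6.* The failure in (i) is a tie between two signals. Compose $\Phi$ with a small rotation so that its kernel contains $D((1_T+\alpha'1_U)\otimes e_1)$, with $\alpha'$ slightly below $\alpha$. Then the sparse signal is not a minimizer at all, while $\delta_k+\theta_{k,k}$ is arbitrarily close to 1.

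*Proof.* (i) The hypothesis implies $k\ge3$. Take $K=\lfloor\sqrt3k\rfloor$, so that $\lambda=K/k\in[3/2,\sqrt3)$. Then
$$\frac1\lambda+\frac1k\Big(1-\frac1\lambda\Big)<\frac1{\sqrt3}+\frac1{2k}+\frac1{2k}\le\frac1r,$$
which says that $1/\lambda<(k/r-1)/(k-1)$. Lemmas 3 and 4, with $\eta$ small, give a failing matrix with $\delta_k\le\lambda/(\lambda+2)$ and $\theta_{k,k}\le2/(\lambda+2)$. The sum equals 1 because $c_k(D)\ge1$.

(ii) Put $\rho=\max_i\|d_i\|_2^2$. The hypothesis implies $k\ge2$. Every failing matrix has a kernel vector $h$ such that
$$D^*h=u+w,\qquad u=(D^*h)_{[k]},\qquad \|u\|_2=1,\qquad \|w\|_1\le\|u\|_1. \tag{13}$$
Suppose that $c_k(D)=1$. Along a minimizing sequence, both $h$ and $\Phi^*\Phi=I+DMD^*$ are bounded. By compactness, some $\Phi$ has a kernel vector satisfying (13) and constants $\delta=\delta_k$, $\theta=\theta_{k,k}$ with $\delta+\theta=1$.

We have $M(u+w)=-(u+w)$. Lemma 1 with $j=k$ and $\eta=\|u\|_1/k$ gives, as in [7, 8],
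$$1=-u^*Mu-u^*Mw\le\delta\,u^*Pu+\theta\frac{\|u\|_1}{\sqrt k}\le\delta+\theta=1.$$
Both $-u^*Mu$ and $-u^*Mw$ are at most $\theta$, so $\theta\ge1/2$. Equality holds throughout, and hence $\|u\|_1=\sqrt k$. After changing signs of columns of $D$, we may assume that $u=1_T/\sqrt k$ with $|T|=k$. The matrix $A=\delta P+M$ satisfies $A(u+w)=-\theta(u+w)$, and we obtain
$$u^*Mu=-\delta,\qquad u^*Mw=-\theta,\qquad u^*Au=0,\qquad u^*Aw=-\theta.$$

Let $i$ be uniform in $T$, and put $\gamma=\mathbb EM_{ii}\le\rho\delta$ and $q=1-1/k$. We bound $\gamma$ from below by (3) and from above by (4).

First choose $j$, independently of $i$, with probability $|w_j|/\|w\|_1$. The vector
$$x=u-\frac{e_i}{\sqrt k}+\frac{\|w\|_1}k\operatorname{sgn}(w_j)e_j$$
is $k$-sparse. Since $\mathbb EA_{ii}\le\rho\delta+\gamma$ and $A_{jj}\le2\rho\delta$,
$$0\le k\,\mathbb E\,x^*Ax\le3\rho\delta+\gamma-2q\theta. \tag{14}$$

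Next, Lemma 1 provides a random $(k-1)$-sparse vector $\tilde w$, independent of $i$ and supported outside $T$, with $\mathbb E\tilde w=w$ and $\|\tilde w\|_2^2\le1/q$. The unit vector $n_i=(e_i-u/\sqrt k)/\sqrt q$ is orthogonal to $u$ and has mean zero. Apply (4) to the pair
$$x_0u+x_1n_i,\qquad y_0e_i+y_1\sqrt q\,\tilde w,$$
and take expectations. This shows that
$$\begin{pmatrix}-\delta/\sqrt k&-\theta\sqrt q\\(\gamma+\delta/k)/\sqrt q&0\end{pmatrix}$$
has norm at most $\theta$. Lemma 2 gives $(\gamma+\delta/k)^2\le q(\theta^2-\delta^2)$. By Cauchy–Schwarz,
$$\gamma\le\sqrt{\theta^2-\delta^2}\le2\theta-\sqrt3\,\delta. \tag{15}$$

Combining (14) and (15), we get $(\sqrt3-3\rho)\delta\le2\theta/k$, and so $3\delta\le2\theta$. On the other hand, (14) and $\gamma\le\rho\delta$ give $\theta\le2\rho\delta/q\le2\delta/\sqrt3$. These two inequalities force $\delta=\theta=0$, a contradiction. $\square$

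The gain in Theorem 5(ii) could depend on the frame. For large $k$, the next theorem makes it uniform and allows noise.

**Theorem 7.** *Let $r>\sqrt3$ and $c<\Gamma(r)$. There are $k_0$ and $C$, depending only on $r$ and $c$, with the following property. Suppose that $k\ge k_0$, that $D$ is a tight frame with $\max_i\|d_i\|_2^2\le1/r$, and that*
$$\delta_k+\theta_{k,k}\le c.$$
*For any $f$, put $\tau=\|D^*f-(D^*f)_{[k]}\|_1/\sqrt k$. If $z\in B$, then every solution of (2) satisfies:*

*(i) $\|\hat f-f\|_2\le C(\varepsilon+\tau)$ for $B=\{z:\|z\|_2\le\varepsilon\}$;*

*(ii) $\|\hat f-f\|_2\le C(\sqrt k\,\varepsilon+\tau)$ for $B=\{z:\|D^*\Phi^*z\|_\infty\le\varepsilon\}$.*

The proof exchanges a fixed proportion of the coordinates instead of a single one. The random sparsification is in the spirit of Maurey's empirical method [12].

**Lemma 8.** *Fix $r>\sqrt3$. Consider a sequence of quadruples $(k,D,\Phi,h)$, with $D$ tight and $\max_i\|d_i\|_2^2\le1/r$, along which $k\to\infty$ and $\delta_k,\theta_{k,k}$ have finite limits $\delta,\theta$. Put $u=(D^*h)_{[k]}$ and $w=D^*h-u$. Suppose that*
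$$\|u\|_2=1,\quad \|w\|_1\le(1+o(1))\sqrt k,\quad \langle\Phi Du,\Phi h\rangle\to0,\quad \langle\Phi Dw,\Phi h\rangle\to0. \tag{16}$$
*Then $\delta+\theta\ge\Gamma(r)$.*

*Proof.* Put $\rho=1/r$. We have $\|w\|_\infty\le1/\sqrt k$, and so $\|w\|_2^2\le1+o(1)$. By (16),
$$u^*M(u+w)=-1+o(1),\qquad w^*M(u+w)=-\|w\|_2^2+o(1).$$
Along a subsequence, there are therefore $\alpha\in[0,1]$, $\beta$, and $|\gamma|\le\rho\delta$ such that
$$\|w\|_2^2\to\alpha,\quad u^*Mu\to\beta-1,\quad u^*Mw\to-\beta,\quad w^*Mw\to\beta-\alpha,\quad \sum_iM_{ii}u_i^2\to\gamma.$$

*Step 1: random test vectors.* Fix $p,q>0$ with $p+q<1$. Let $\xi_i\in\{0,1\}$ be independent, with mean $p$ on $\operatorname{supp}u$ and mean $q\sqrt k|w_i|$ elsewhere. Set
$$\tilde u_i=\frac{u_i\xi_i}p,\qquad \tilde w_i=\frac{\operatorname{sgn}(w_i)\xi_i}{q\sqrt k},\qquad N=\sum_i\xi_i.$$
Then $\mathbb E\tilde u=u$, $\mathbb E\tilde w=w$, $\operatorname{Var}\tilde u_i=u_i^2(1-p)/p$, and $\mathbb E\|\tilde w\|_2^2\le1/q+o(1)$.

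Since $\operatorname{Var}N\le\mathbb EN\le(p+q+o(1))k$, and $1+N/k=O((N-\mathbb EN)/k)$ on the event $N>k$, we have
$$\mathbb E\big[(1+N/k)^2\,1_{N>k}\big]\to0.$$
The test vectors below have at most $\max\{N,k\}$ nonzero entries and squared norm $O(1+N/k)$. Splitting two such vectors into $k$-sparse pieces gives $|x^*My|=O((1+N/k)^2)$. Thus we may apply (3) and (4) to them in expectation, with error $o(1)$. In each application we first pass to the limit along the sequence and then let $q\uparrow1-p$.

*Step 2: orthogonality.* Apply (4), in the form $|x^*My|\le\theta_{k,k}(\|x\|_2^2+\|y\|_2^2)/2$, to
$$x=x_0u+x_1\sqrt{\frac p{1-p}}\,(\tilde u-u),\qquad y=y_0\sqrt p\,\tilde u+y_1\sqrt q\,\tilde w.$$
We find that the matrix $G$ of Lemma 2, with $b=1-\beta$, has norm at most $\theta$ whenever $p+q=1$. Letting $p$ tend to 0 and to 1 gives $|\beta|,|1-\beta|\le\theta$. In particular, $\theta\ge1/2$. Applying Lemma 2 and optimizing over $p$, we obtain
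$$\gamma\le\sqrt{\theta^2-\beta^2}+\sqrt{\theta^2-(1-\beta)^2}\le\sqrt{2\theta(\theta-\beta)}+2\theta-\sqrt3(1-\beta). \tag{17}$$
Since $\Gamma(r)<3/2$, we may assume from now on that $\delta\le1$.

*Step 3: isometry.* Apply (3) to $a\tilde u+b\tilde w$, and use $P\preceq I$ for the contribution of its mean. With $\omega=q/p$, this gives
$$\begin{aligned}0\le{}&\delta(a^2+\alpha b^2)\pm\big[(\beta-1)a^2-2\beta ab+(\beta-\alpha)b^2\big]\\&+(\rho\delta\pm\gamma)\omega a^2+2\rho\delta(1-\alpha+\omega^{-1})b^2\end{aligned}\tag{18}$$
for all real $a,b$ and all $\omega>0$. Take the upper sign, $a,b>0$, and $\omega=b/a$. Then
$$0\le(\delta+\beta-1)a^2+(3\rho\delta+\gamma-2\beta)ab+(\theta+2\rho\delta)b^2.$$
Hence $X:=\delta+\beta-1\ge0$ and
$$2\beta\le3\rho\delta+\gamma+2\sqrt{X(\theta+2\rho\delta)}. \tag{19}$$

*Step 4: the first term of (6).* Put $Y=\theta-\beta\ge0$ and $\Delta=X+Y=\delta+\theta-1$. By (17), (19), Cauchy–Schwarz, and $8\rho<6$,
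$$\begin{aligned}\sqrt3\,\delta(1-\sqrt3\rho)&\le\sqrt3X+2Y+\sqrt{2\theta Y}+2\sqrt{X(\theta+2\rho\delta)}\\&\le2\Delta+\sqrt{6\Delta(1+\Delta)}.\end{aligned}$$
We may assume $\Delta\le1/25$, so the right side is at most $2.9\sqrt\Delta$. Also $2\rho<1.16$, and (19) gives $1-\delta\le\beta\le1.16\,\delta+0.22$. Thus $\delta\ge0.36$, and it follows that $\sqrt\Delta\ge(1-\sqrt3\rho)/5$.

*Step 5: the second term of (6).* Put $\mu=\alpha/(1+\alpha)$ and $\omega=1$. In (18), take the upper sign with $(a,b)=(1,1)$ and the lower sign with $(a,b)=(\alpha,-1)$. We get
$$1-\delta\le2\rho\delta(3-4\mu),\qquad \beta\le2\mu+4\rho.$$
Suppose that $\delta+\theta<3/2-4\rho$. Then $\rho<1/8$ and $\delta<1-4\rho$. Since $\beta\ge1-\theta$,
$$1-\delta\le4\rho\delta(1+4\rho)+4\rho\delta\big(\theta-\tfrac12\big)\le4\rho+\theta-\tfrac12,$$
a contradiction. $\square$

*Proof of Theorem 7.* Put $h=\hat f-f$, and define $u,w$ as in Lemma 8. Let $E=\varepsilon+\tau$ in case (i) and $E=\sqrt k\,\varepsilon+\tau$ in case (ii). From $\|D^*\hat f\|_1\le\|D^*f\|_1$ and the triangle inequality,
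$$\|w\|_1\le\|u\|_1+2\sqrt k\,\tau.$$
Hence $\|w\|_2^2\le\|u\|_2(\|u\|_2+2E)$ and $\|h\|_2\le2\|u\|_2+E$.

If the theorem were false, there would be a sequence of counterexamples with $k\to\infty$, $u\ne0$, and $E/\|u\|_2\to0$. Rescale so that $\|u\|_2=1$.

In case (i), $\|\Phi h\|_2\le2\varepsilon\to0$, while $\Phi Du$ and $\Phi Dw=\Phi h-\Phi Du$ stay bounded. In case (ii), $\|D^*\Phi^*\Phi h\|_\infty\le2\varepsilon=o(k^{-1/2})$, while $\|u\|_1$ and $\|w\|_1$ are $O(\sqrt k)$. Thus (16) holds in both cases. Lemma 8, applied to a subsequence, gives $c\ge\Gamma(r)$, a contradiction. $\square$

We finally examine how much (6) loses. For rational $r$, let $c_k(r)$ be the infimum of $c_k(D)$ over all equal-norm tight frames of redundancy $r$.

**Theorem 9.** *For rational $r>\sqrt3$, we have $\liminf_{k\to\infty}c_k(r)\ge\Gamma(r)$. Moreover, there are absolute constants $r_0$ and $C_0$ such that*
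$$\limsup_{k\to\infty}c_k(r)\le\begin{cases}1+\dfrac{(r^2-3)^2}{r+2},&\sqrt3<r<9/5,\\[2mm]\dfrac32-\dfrac4r+\dfrac{C_0}{r^2},&r\ge r_0.\end{cases}$$

*Proof.* The lower bound is the noiseless case of Theorem 7.

*Case 1 ($\sqrt3<r<9/5$).* Let $K$ be the least positive integer with $k/K<(k/r-1)/(k-1)$. Then $\lambda=K/k\to r$. For large $k$, Lemmas 3 and 4 give $c_k(r)\le1+(\lambda^2-3)^2/(\lambda+2)$.

*Case 2 ($r$ large).* Take $\rho_0=1/r-1/r^2$, which is admissible in Lemma 3 for large $k$. For $2k\le K\le3k$, take $\delta=(K-k)/(2k)$ and write $\delta=1-t$. Then $\beta=1/2$ and $\alpha=1/(3-2t)\in[1/3,1/2]$. Uniformly for $0\le t\le4\rho_0$, Taylor expansion gives
$$Z=\frac12-\frac t3+\frac{4\rho_0}3+O(\rho_0^2),$$
$$2\delta\rho_0+\sqrt{(\delta+\beta-1)Z}=\frac12+\frac23(4\rho_0-t)+O(\rho_0^2).$$
So (9) holds for $0\le t\le4\rho_0-C_1\rho_0^2$, where $C_1$ is absolute. Choose $K$ so that $t$ lies in this interval, within $1/k$ of its right endpoint.

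Let $x,y$ be $k$-sparse unit vectors, and put $\xi=1-|X_1|$ and $\xi'=1-|Y_1|$. Then $|X_2|\le\xi$ and $\|(I-\Pi)x\|_2^2\le2\xi$, and likewise for $y$. Since $|\beta-\alpha|\le1/4$, formulas (7) and (8) give
$$|x^*M_0y|\le\frac12-\frac14\xi\xi'+2\rho_0\sqrt{\xi\xi'}\le\frac12+4\rho_0^2.$$
Lemma 3 now yields $c_k(r)\le3/2-4\rho_0+(C_1+4)\rho_0^2+1/k$. $\square$

## 4. Conclusion

For equal-norm tight frames, the bound in $\delta_k+\theta_{k,k}<1$ can be sharp up to redundancy $\sqrt3+O(1/k)$ and no further. The transition comes from two opposing constraints on the diagonal of $D^*(\Phi^*\Phi-I)D$: restricted isometry bounds it from below in (14), and restricted orthogonality on overlapping supports bounds it from above in (15). In the limit of large $k$, the best bound leaves 1 quadratically at the critical redundancy and approaches $3/2$ at the rate $4/r$. We have not determined its exact value at a given $r>\sqrt3$, and the constants $k_0$ and $C$ in Theorem 7 are not explicit.
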